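\documentclass[preprint,times]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\real}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\z}{\bm{z}}
\newcommand{\zo}{\bm{z}^{\circ}}
\newcommand{\h}{\bm{h}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\rr}{\bm{r}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\journal{ }

\begin{document}

\begin{frontmatter}
\title{Exact Kurdyka--\L ojasiewicz Exponents at the Solutions of Noiseless Blind Deconvolution with Box Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
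Blind deconvolution estimates a filter and a signal from their convolution, usually by minimizing a quartic squared error.
The local rate of first-order methods depends on the Kurdyka--\L ojasiewicz (KL) exponent, whose value for this problem was left open by Takahashi, Tanaka, and Ikeda.
In this paper, we determine it at every exact solution for nonzero noiseless data, in any dimension, when the filter and the signal (or its wavelet approximation coefficients) are supported in boxes and the convolution does not wrap around.
The exponent is $1-1/(2\kappa)$, where $\kappa$ is the largest total multiplicity of a factor shared by the filter and the signal, and $\kappa=1$ if there is none.
Empty margins of the boxes count as factors.
If $\kappa>1$, the error of the Bregman proximal DC algorithm (BPDCA) is exactly of order $k^{-1/(2\kappa-2)}$ from an open set of initial points, and its extrapolated version has the same local worst-case order.
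Nonnegativity constraints remove the contribution of the margins.
With noise of size $\sigma$ and a $\theta$-Lipschitz regularizer, the stationary points near the ground truth have error $O(\sigma^{1/\kappa}+\theta^{1/(2\kappa-1)})$, and both exponents are sharp.
For periodic convolution, the exponent of the squared error at an exact solution is $1/2$ or $3/4$ in a periodic wavelet approximation space, but can be exponentially close to $1$ for general subspaces.
\end{abstract}
\begin{keyword}
Blind deconvolution \sep Kurdyka--\L ojasiewicz exponent \sep Bregman proximal DC algorithms \sep polynomial factorization
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $\y\in\real^m$ be an observation of the circular convolution $\bm f*\bm g$ of an unknown filter $\bm f$ and an unknown signal $\bm g$.
Blind deconvolution asks for both of them.
As in~\cite{ahmed14,takahashi22}, we write $\bm f=\tilde{\bm B}\h$ and $\bm g=\tilde{\bm A}\x$ with known linear operators $\tilde{\bm B}$ and $\tilde{\bm A}$, and we set $\z=(\h,\x)\in\real^{d_1+d_2}$ and $\Phi(\z)=\tilde{\bm B}\h*\tilde{\bm A}\x$.
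The ground truth is $\zo=(\h^\circ,\x^\circ)$, and we assume that $\y^\circ:=\Phi(\zo)\neq\bm0$.
We study the problem
\begin{align}
\label{prob}
\min_{\z}\ \Psi(\z):=F(\z)+G(\z)+\delta_K(\z),\qquad F(\z):=\frac12\|\Phi(\z)-\y\|^2,
\end{align}
where $G$ is a regularizer and $\delta_K$ is the indicator function of a constraint set $K$.

Takahashi, Tanaka, and Ikeda~\cite{takahashi22} wrote $F$ as a difference of convex (DC) functions and applied the Bregman proximal DC algorithm (BPDCA) and its extrapolated version (BPDCAe)~\cite{takahashi21}.
The known rates of these algorithms are expressed through the Kurdyka--\L ojasiewicz (KL) exponent.
They are linear for the exponent $1/2$ and sublinear for larger exponents~\cite{attouch09,takahashi21}.
The paper~\cite{takahashi22} ends with two questions, namely what this exponent is for blind deconvolution and how to choose the regularization parameter.

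For random signal subspaces, linear convergence of suitably initialized gradient methods is known~\cite{li19,ma20}.
For deterministic subspaces, the general bound for quartic polynomials gives only the exponent $1-1/(4\cdot9^{d_1+d_2-1})$~\cite{dacunto05}.
Calculus rules for KL exponents were developed in~\cite{josz26,lipong18}, and sharp exponents were recently obtained for matrix factorization and matrix sensing~\cite{elhishi26,josz26}.
Convolution without wrap-around is multiplication of polynomials~\cite{lane87}, and its Jacobian is injective modulo scaling exactly when the two factors are coprime~\cite[Lemma 3.2]{wu17}.
This gives the exponent $1/2$ in the coprime case.
To our knowledge, the exponent has not been determined in the other cases.
They are not exotic, since they occur whenever both supports are overestimated on a common side.
Barnett et al.~\cite{barnett20} found a related loss of transversality in phase retrieval with loose supports, and studied the effect of nonnegativity on it.

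We answer the first question at the exact solutions of the problem with box supports and no wrap-around.
The optimal KL exponent of $F$ is $1-1/(2\kappa)$, where the integer $\kappa$ is read off from the common factors of the filter and the signal (Corollary~\ref{cor:main}).
It never exceeds the longest side of the observation.
The same value is an upper bound under further subspace, sign, or sparsity constraints.
For $\kappa>1$, we prove that BPDCA actually attains the corresponding slow rate from an open set of initial points (Theorem~\ref{thm:open}).
Our gradient inequality tolerates noise and Lipschitz regularization, which gives a partial answer to the second question (Corollary~\ref{cor:stability}).
All results are local.
Apart from Corollary~\ref{cor:l1}, we do not determine exponents at stationary points with a nonzero residual.

The rest of the paper has three parts.
Section~2 derives the exponent, the convergence rates, and the stability estimate.
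Section~3 treats nonnegativity, $\ell_1$ regularization, and periodic boundaries.
Section~4 lists the remaining problems.

\paragraph*{Notation}
The norm $\|\cdot\|$ is Euclidean, and the norm of a polynomial is that of its coefficient vector.
The limiting subdifferential and normal cone are denoted by $\partial$ and $N_K$.
We set $\rr(\z)=\Phi(\z)-\y^\circ$ and $\sigma=\|\y-\y^\circ\|$, and $\bm J(\z)$ is the Jacobian of $\Phi$.
The positive constants $c$ and $C$ may change from line to line.
Unless stated otherwise, they depend only on $\Phi$, $\zo$, $K$, and the parameters of the algorithm.
We write $A\asymp B$ if $cB\le A\le CB$.

The map $\Phi$ is invariant under the scaling $(\h,\x)\mapsto(t\h,\x/t)$.
For $\z$ near $\zo$, we therefore define the normalization $\pi$ and the error $e$ by
\begin{align*}
\pi(\z)=(t\h,\x/t)\quad\text{with}\quad t=\langle\x,\x^\circ\rangle/\|\x^\circ\|^2,\qquad e(\z)=\|\pi(\z)-\zo\|.
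\end{align*}
Then $\pi$ is a smooth retraction onto $\zo+W$, where $W=\{(\h,\x)\mid\langle\x,\x^\circ\rangle=0\}$, and $e$ is Lipschitz continuous near $\zo$.

\section{Main Results}
\subsection{Common Factors and Error Bounds}
We identify an $n$-dimensional array with its generating polynomial in $\bm s=(s_1,\dots,s_n)$.
Let $\mathcal P_{\bm a}$ be the space of real polynomials of degree at most $a_i$ in each $s_i$, that is, of arrays supported in a box.
Fix a real polynomial $\varphi\ne0$ and an integer $M\ge1$.
The \emph{box model} is
\begin{align}
\label{model}
\Phi(\h,\x)=h(\bm s)\,\varphi(\bm s)\,x(s_1^M,\dots,s_n^M),\qquad h\in\mathcal P_{\bm a},\quad x\in\mathcal P_{\bm b},
\end{align}
on a grid that contains the supports of all these products.
For $M=1$ and $\varphi=1$, only the supports are prescribed.
In general, $\x$ consists of the approximation coefficients of the signal for the scaling filter $\varphi$.

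Write $h(\bm s)=\sum_{\bm j}\bm s^{\bm j}h_{\bm j}(s_1^M,\dots,s_n^M)$, where $0\le j_i\le\min\{M-1,a_i\}$.
Each polyphase component $h_{\bm j}$ ranges over its own box, and for $M=1$ the only component is $h$.
Since multiplication by $\varphi$ is injective,
\begin{align}
\label{polyphase}
\|\rr(\z)\|\asymp\max_{\bm j}\|h_{\bm j}x-h^\circ_{\bm j}x^\circ\|.
\end{align}

We homogenize each array with respect to its box.
For example, $x\in\mathcal P_{\bm b}$ is identified with the form $\bm t^{\bm b}x(s_1/t_1,\dots,s_n/t_n)$, which has degree $b_i$ in $(s_i,t_i)$.
The multiplicities of $s_i$ and $t_i$ in this form are the widths of the two empty margins of the box in direction $i$.
The other irreducible factors correspond to the nonmonomial irreducible factors of $x(\bm s)$.

\begin{definition}[Shared multiplicity]
For an irreducible $p\in\real[\bm s,\bm t]$, let $\mu_p(\x^\circ)$ be its multiplicity in the form $x^\circ$, and let $\mu_p(\h^\circ)$ be its smallest multiplicity in the nonzero forms $h_{\bm j}^\circ$.
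We call $p$ shared if both numbers are positive, and we define
\begin{align*}
\kappa=\max\{\mu_p(\h^\circ)+\mu_p(\x^\circ)\mid p\text{ is shared}\},
\end{align*}
with $\kappa=1$ if no factor is shared.
We define $\kappa_+$ in the same way, ignoring the factors $s_i$ and $t_i$.
\end{definition}
Comparing degrees gives $\kappa_+\le\kappa\le\max\{1,a_1+b_1,\dots,a_n+b_n\}$.

\begin{definition}[Order of a constraint set]
\label{def:order}
A constraint set is a product $K=K_1\times K_2\ni\zo$ of closed semialgebraic cones $K_i\subset\real^{d_i}$, not necessarily convex.
It has order at most $\nu\ge1$ if
\begin{align}
\label{eb}
e(\z)^\nu\le C\|\rr(\z)\|\quad\text{for all }\z\in K\text{ near }\zo.
\end{align}
It has order exactly $\nu$ if, in addition, there is a curve $\z(\eps)\in K$ such that $\z(\eps)\to\zo$, $e(\z(\eps))\asymp\eps$, and $\|\rr(\z(\eps))\|\asymp\eps^\nu$ as $\eps\downarrow0$.
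\end{definition}

The next proof uses the classical fact that a root of multiplicity $\mu$ is H\"older continuous with exponent $1/\mu$.
The points to be shown are that only shared factors matter and that real arrays inside the boxes attain the bound.

\begin{theorem}
\label{thm:order}
In the box model~\eqref{model}, the whole space has order exactly $\kappa$.
Hence every constraint set has order at most $\kappa$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
By scale invariance, we may assume $\z\in\zo+W$.
We also assume $\|\rr\|\le1$.
Let $P$ be the product of the distinct irreducible factors of $x^\circ$ and of the nonzero forms $h^\circ_{\bm j}$.
Fix $\bm v\in\real^{2n}$ with $P(\bm v)\ne0$.
Since $P$ is squarefree, the discriminant of $\tau\mapsto P(\bm u+\tau\bm v)$ is a nonzero polynomial in $\bm u\in\real^{2n}$.
Fix a point $\bm u$ at which it does not vanish.
Set $X(\tau)=x(\bm u+\tau\bm v)$, whose leading coefficient is $x(\bm v)\neq0$, and define $X^\circ$ likewise.

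Let $\omega\in\comp$ be a root of $X^\circ$.
It is a simple root of the restriction of exactly one factor $p$.
Put $\mu_1=\mu_p(\h^\circ)$ and $\mu_2=\mu_p(\x^\circ)$, choose $\bm j$ attaining $\mu_1$, and set $Y(\tau)=(h_{\bm j}x)(\bm u+\tau\bm v)$.
Then $Y^\circ$ has a root of multiplicity $\mu_1+\mu_2$ at $\omega$, and $\|Y-Y^\circ\|\le C\|\rr\|$ by~\eqref{polyphase}.
Take a small closed disc around $\omega$ containing no other root of $Y^\circ$.
For $\z$ near $\zo$, the polynomial $X$ has exactly $\mu_2$ roots in this disc.
Let $X_\omega$ be the monic polynomial with these roots.

If $\mu_1\ge1$, every root $\tau$ of $X_\omega$ satisfies
\begin{align*}
c|\tau-\omega|^{\mu_1+\mu_2}\le|Y^\circ(\tau)|=|Y^\circ(\tau)-Y(\tau)|\le C\|\rr\|,
\end{align*}
and $\mu_1+\mu_2\le\kappa$.
If $\mu_1=0$, the roots of $X_\omega$ are all the roots of $Y$ in the disc.
Their power sums $\frac1{2\pi\mathrm i}\oint\tau^lY'(\tau)/Y(\tau)\,d\tau$ are Lipschitz continuous in $Y$, and hence so is $X_\omega$.
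In both cases, $\|X_\omega-X_\omega^\circ\|\le C\|\rr\|^{1/\kappa}$.
Multiplying over $\omega$ and evaluating at $\tau=0$, we obtain
\begin{align*}
\left|\frac{x(\bm u)}{x(\bm v)}-\frac{x^\circ(\bm u)}{x^\circ(\bm v)}\right|\le C\|\rr\|^{1/\kappa}.
\end{align*}
The admissible points $\bm u$ are dense, so the values at finitely many of them determine a form of multidegree $\bm b$.
Therefore $\|\x-\x^\circ\|=\dist(\x,\real\x^\circ)\le C\|\rr\|^{1/\kappa}$.
Finally,
\begin{align*}
(h_{\bm j}-h_{\bm j}^\circ)x^\circ=(h_{\bm j}x-h_{\bm j}^\circ x^\circ)-h_{\bm j}(x-x^\circ)
\end{align*}
for every $\bm j$, and multiplication by $x^\circ$ is injective.
This proves~\eqref{eb} with $\nu=\kappa$.

\emph{Lower bound.}
If $\kappa=1$, take $\z(\eps)=((1+\eps)\h^\circ,\x^\circ)$.
Otherwise, let $p$ be a shared factor with $\mu_1+\mu_2=\kappa$.
It is homogeneous in each pair $(s_i,t_i)$.
The forms of its multidegree span a space of dimension at least two, so we can choose a real one $q\notin\real p$.
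The numbers
\begin{align*}
\omega_l=\exp\left(\pi\mathrm i\,(2l-\mu_2-1)/\kappa\right),\qquad l=1,\dots,\kappa,
\end{align*}
are the roots of $\tau^\kappa+(-1)^{\mu_2}$.
The first $\mu_2$ of them are closed under conjugation, and hence so are the others.
Thus
\begin{align}
\label{curve}
x(\eps)=\frac{x^\circ}{p^{\mu_2}}\prod_{l\le\mu_2}(p-\eps\omega_lq),\qquad
h_{\bm j}(\eps)=\frac{h_{\bm j}^\circ}{p^{\mu_1}}\prod_{l>\mu_2}(p-\eps\omega_lq)
\end{align}
are real forms of the prescribed multidegrees.
They satisfy
\begin{align*}
h_{\bm j}(\eps)x(\eps)-h_{\bm j}^\circ x^\circ=(-1)^{\mu_2}\eps^\kappa q^\kappa h_{\bm j}^\circ x^\circ/p^\kappa,
\end{align*}
so $\|\rr(\z(\eps))\|\asymp\eps^\kappa$.
Moreover, $\sum_{l\le\mu_2}\omega_l=\sin(\pi\mu_2/\kappa)/\sin(\pi/\kappa)\neq0$.
Hence $x'(0)$ is a nonzero multiple of $x^\circ q/p\notin\real x^\circ$, which gives $e(\z(\eps))\asymp\eps$.
\end{proof}

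\subsection{KL Exponent}
\begin{definition}[KL exponent~\cite{attouch09,lipong18}]
The function $\Psi$ has the KL exponent $\alpha\in[0,1)$ at $\zo$ if there is $c>0$ such that
\begin{align*}
\dist(\bm0,\partial\Psi(\z))\ge c\,(\Psi(\z)-\Psi(\zo))^\alpha
\end{align*}
for all $\z$ near $\zo$ with $0<\Psi(\z)-\Psi(\zo)<c$.
The smallest such $\alpha$ is called optimal.
\end{definition}

A growth exponent determines the KL exponent at an isolated semialgebraic minimizer~\cite{gwozdziewicz99,pham20}, and Josz and Ouyang~\cite{josz26} extended this principle to group orbits.
We need a form of it that survives noise.
We use the following two facts.
\begin{itemize}
\item \emph{Curve selection}~\cite[Proposition 8.1.13]{bcr98}.
Every point in the closure of a semialgebraic set is the value at $\eps=0$ of an analytic semialgebraic arc that lies in the set for small $\eps>0$.
\item \emph{Projection formula}~\cite{bolte07}.
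A closed semialgebraic set $K$ is a finite disjoint union of semialgebraic $\mathcal C^1$ manifolds such that $N_K(\z)$ is orthogonal to the manifold containing $\z$.
\end{itemize}
Lemma~\ref{lem:direction} and Theorem~\ref{thm:kl} hold for every bilinear map $\Phi$.

\begin{lemma}
\label{lem:direction}
Let $K$ be a constraint set.
For every $\z\in K$ near $\zo$, there is a vector $\bm v$ such that
\begin{align*}
\bm v\perp N_K(\z),\qquad\|\bm J(\z)\bm v-\rr(\z)\|\le\tfrac14\|\rr(\z)\|,\qquad\|\bm v\|\le3e(\z).
\end{align*}
\end{lemma}
\begin{proof}
We first prove the claim on $K\cap(\zo+W)$ with $2$ in place of $3$.
The points at which it fails form a semialgebraic set.
They satisfy $\rr\ne\bm0$, since otherwise $\bm v=\bm0$ works.
Suppose that they accumulate at $\zo$, and select an arc $\z(\eps)$ among them.
Let $k$ and $l\ge k$ be the orders of vanishing of $\z(\eps)-\zo$ and $\rr(\z(\eps))$, and put $\bm v=\eps\z'(\eps)/l$.
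Then
\begin{align*}
\bm J\bm v=\frac\eps l\frac{d}{d\eps}\rr(\z(\eps))=\rr+o(\|\rr\|),\qquad\|\bm v\|=\left(\frac kl+o(1)\right)\|\z(\eps)-\zo\|.
\end{align*}
For small $\eps>0$, the arc stays in one manifold of the projection formula, so $\bm v\perp N_K(\z(\eps))$.
This is a contradiction.

A general $\z$ is the image of $\pi(\z)$ under a linear scaling close to the identity.
This scaling preserves $K$ and $\Phi$, and we apply it to the vector found at $\pi(\z)$.
\end{proof}

\begin{theorem}
\label{thm:kl}
Let $K$ have order at most $\nu$.
There are $c_0>0$ and a neighborhood of $\zo$, both independent of $\y$, in which every $\z\in K$ with $\|\rr(\z)\|\ge4\sigma$ satisfies
\begin{align}
\label{grad}
\dist(\bm0,\nabla F(\z)+N_K(\z))\ge c_0\|\rr(\z)\|^{2-1/\nu}.
\end{align}
In particular, for $\y=\y^\circ$, the function $F+\delta_K$ has the KL exponent $1-1/(2\nu)$ at $\zo$.
This exponent is optimal if the order is exactly $\nu$.
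\end{theorem}
\begin{proof}
Take $\bm v$ from Lemma~\ref{lem:direction} and $\bm\zeta\in\nabla F(\z)+N_K(\z)$.
Then
\begin{align*}
3e(\z)\|\bm\zeta\|\ge\langle\bm\zeta,\bm v\rangle=\langle\rr-(\y-\y^\circ),\bm J\bm v\rangle\ge\tfrac34\|\rr\|^2-\tfrac54\sigma\|\rr\|\ge\tfrac7{16}\|\rr\|^2.
\end{align*}
Together with~\eqref{eb}, this gives~\eqref{grad}.
For $\y=\y^\circ$, we have $F=\|\rr\|^2/2$, so~\eqref{grad} is the KL inequality.

Now let $\y=\y^\circ$, and let $\z(\eps)$ be the curve in Definition~\ref{def:order}.
For $A>0$, let $\hat\z$ minimize $F(\z)+A\eps^{2\nu-2}\|\z-\z(\eps)\|^2$ over $K$.
Comparison with $\z(\eps)$ gives $F(\hat\z)\le C\eps^{2\nu}$ and $\|\hat\z-\z(\eps)\|\le\eps\sqrt{C/A}$.
We fix $A$ so large that $e(\hat\z)\ge c\eps$.
By~\eqref{eb} and the first-order condition at $\hat\z$,
\begin{align}
\label{flat}
e(\hat\z)\asymp\eps,\qquad F(\hat\z)\asymp\eps^{2\nu},\qquad\dist(\bm0,\nabla F(\hat\z)+N_K(\hat\z))\le C\eps^{2\nu-1}.
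\end{align}
Letting $\eps\downarrow0$ excludes every exponent below $1-1/(2\nu)$.
\end{proof}

Theorems~\ref{thm:order} and~\ref{thm:kl} give the main formula.

\begin{corollary}
\label{cor:main}
In the box model with $\y=\y^\circ$, the optimal KL exponent of $F$ at $\zo$ is
\begin{align*}
1-\frac1{2\kappa}.
\end{align*}
For every constraint set $K$, the function $F+\delta_K$ also has this KL exponent at $\zo$, although it need not be optimal.
\end{corollary}

\begin{remark}
Let $M=1$ and $\varphi=1$.
If the boxes of the filter and the image both have five empty columns on the left, then $\kappa\ge10$ regardless of the pixel values.
Tight boxes can also give a large $\kappa$.
For the binomial blur $(1+s_1)^l(1+s_2)^l$ and an image enlarged by pixel doubling, the factor $1+s_1$ is shared and $\kappa_+\ge l+1$.
In one dimension, if the filter has odd length and $m=d_1+d_2-1$, every $\y$ is an exact real convolution.
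In that case, Corollary~\ref{cor:main} covers all global minimizers of $F$ for all nonzero data.
\end{remark}

\subsection{Rates of Bregman Proximal DC Algorithms}
Let $H(\z)=\frac14\|\z\|^4+\frac12\|\z\|^2$ and $D_H(\z,\bm w)=H(\z)-H(\bm w)-\langle\nabla H(\bm w),\z-\bm w\rangle$.
By~\cite[Section 2.1 and Theorem 1]{takahashi22}, we have $F=F_1-F_2$ with convex polynomials $F_1$ and $F_2$ such that $LH-F_1$ is convex.
We fix an $L$ that is valid for all $\y$ near $\y^\circ$, and we fix $0<\lambda<1/L$ and $0\le\rho<1$.

Let $K$ and $G$ be convex.
Starting from $\z^{-1}=\z^0\in K$, we set $\bm w^k=\z^k+\beta_k(\z^k-\z^{k-1})$ and
\begin{align}
\label{alg}
\z^{k+1}=\argmin_{\z\in K}\left\{\langle\nabla F_1(\bm w^k)-\nabla F_2(\z^k),\z\rangle+G(\z)+\frac1\lambda D_H(\z,\bm w^k)\right\},
\end{align}
where $\beta_k\in[0,1]$ satisfies $D_H(\z^k,\bm w^k)\le\rho D_H(\z^{k-1},\z^k)$.
BPDCA is the case $\beta_k=0$, and the restart rule of BPDCAe enforces this inequality.
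The upper bounds below adapt the standard KL argument~\cite{attouch09,takahashi21} to the noisy inequality~\eqref{grad}.

\begin{theorem}
\label{thm:rate}
Let $K$ be a convex constraint set of order at most $\nu$, and let $G$ be convex and $\theta$-Lipschitz.
Put $\gamma_k=k^{-1/(2\nu-2)}$ if $\nu>1$, and $\gamma_k=\gamma^k$ with a suitable $\gamma\in(0,1)$ if $\nu=1$.
If $\sigma$, $\theta$, and $\|\z^0-\zo\|$ are sufficiently small, the following hold for~\eqref{alg} and all $k\ge1$.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm{(\roman{enumi})}}
\item $\min_{1\le i\le k}e(\z^i)\le C(\gamma_k+\sigma^{1/\nu}+\theta^{1/(2\nu-1)})$.
\item If $\sigma=\theta=0$, then $\z^k$ converges to a rescaling $\z^\infty$ of $\zo$, and
\begin{align*}
\|\z^k-\z^\infty\|\le C\gamma_k,\qquad F(\z^k)\le C\gamma_k^{2\nu},\qquad\|\z^k-\z^0\|\le CF(\z^0)^{1/(2\nu)}.
\end{align*}
\item If $\sigma=\theta=0$ and the order is exactly $\nu>1$, then for each $k$ some such initial point gives $e(\z^i)\ge c\gamma_k$ for all $i\le k$.
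\end{enumerate}
\end{theorem}
\begin{proof}
Let $D_k=D_H(\z^{k-1},\z^k)$, and let $\ell$ be the sum of the first two terms in~\eqref{alg}.
The first-order condition and the three-point identity for $D_H$ give
\begin{align*}
\ell(\z^{k+1})+\tfrac1\lambda D_H(\z^{k+1},\bm w^k)+\tfrac1\lambda D_{k+1}\le\ell(\z^k)+\tfrac1\lambda D_H(\z^k,\bm w^k).
\end{align*}
The convexity of $F_1$, $F_2$, and $LH-F_1$ gives
\begin{align*}
\Psi(\z^{k+1})-\Psi(\z^k)\le\ell(\z^{k+1})-\ell(\z^k)+LD_H(\z^{k+1},\bm w^k).
\end{align*}
Hence $\Psi(\z^{k+1})+D_{k+1}/\lambda\le\Psi(\z^k)+\rho D_k/\lambda$.
Define
\begin{align*}
E_k=F(\z^k)+\frac{1+\rho}{2\lambda}D_k,\qquad S_k=\|\z^{k+1}-\z^k\|+\|\z^k-\z^{k-1}\|.
\end{align*}
Since $H$ is $1$-strongly convex, $D_k+D_{k+1}\ge S_k^2/4$.
With $c_1=(1-\rho)/(16\lambda)$, we obtain
\begin{align}
\label{descent}
E_k-E_{k+1}\ge2c_1S_k^2-\theta S_k.
\end{align}

Choose $\eta>0$ such that~\eqref{eb} and~\eqref{grad} apply within distance $2\eta$ of $\zo$.
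Since $0\preceq\nabla^2F_1\preceq L\nabla^2H$ and $F_2=F_1-F$, the gradients of $F_1$, $F_2$, and $H$ are Lipschitz continuous on bounded sets, uniformly in $\y$.
If $\z^{k-1},\z^k,\z^{k+1}$ lie within $2\eta$ of $\zo$, the first-order condition of~\eqref{alg} therefore yields
\begin{align}
\label{relerr}
\dist(\bm0,\nabla F(\z^{k+1})+N_K(\z^{k+1}))\le c_2S_k+\theta.
\end{align}
Put $\alpha=1-1/(2\nu)$ and $\eps_0=\sigma^{1/\nu}+\theta^{1/(2\nu-1)}$.
Call an index $i\ge1$ active if $\|\rr(\z^i)\|\ge A\eps_0^\nu$, where $A=\max\{4,2/c_0,2c_2/(c_0c_1)\}$.
If $k+1$ is active, then $R=\|\rr(\z^{k+1})\|$ satisfies $R\ge4\sigma$ and $R^{2\alpha}\ge A\theta$.
By~\eqref{grad} and~\eqref{relerr}, we get $c_2S_k\ge c_0R^{2\alpha}/2$, and hence $\theta\le c_1S_k$.
Also, $E_{k+1}\le R^2+CS_k^2$.
Thus
\begin{align}
\label{two}
E_k-E_{k+1}\ge c_1S_k^2,\qquad E_{k+1}^\alpha\le CS_k.
\end{align}
If $E_k\le1$, it follows that
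\begin{align}
\label{length}
S_k\le C\left(E_k^{1-\alpha}-E_{k+1}^{1-\alpha}\right).
\end{align}
Indeed, this is trivial if $E_k=0$.
If $E_{k+1}\ge E_k/2>0$, concavity bounds the difference from below by $(1-\alpha)E_k^{-\alpha}c_1S_k^2\ge cS_k$.
If $E_{k+1}<E_k/2$, the difference is at least $cE_k^{1-\alpha}\ge c\sqrt{E_k}\ge cS_k$.

We next check by induction that the iterates stay near $\zo$.
Note that $E_0=F(\z^0)$ is small.
Suppose that $1,\dots,k$ are active, that $\z^0,\dots,\z^k$ lie within $\eta$ of $\zo$, and that $E_k\le E_0$.
Then~\eqref{descent} gives $S_k\le\theta/(2c_1)+\sqrt{E_0/(2c_1)}\le\eta$, so $\z^{k+1}$ lies within $2\eta$ of $\zo$.
If $k+1$ is active, summing~\eqref{length} gives $\|\z^{k+1}-\z^0\|\le CE_0^{1-\alpha}$, and the induction continues.
Otherwise,~\eqref{eb} gives $e(\z^{k+1})\le C\eps_0$.

Before the first inactive index,~\eqref{two} gives $E_k-E_{k+1}\ge cE_{k+1}^{2\alpha}$.
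For $\nu=1$, this is geometric decay.
For $\nu>1$, the same two cases as above give $E_{k+1}^{1-2\alpha}-E_k^{1-2\alpha}\ge c$ unless $E_{k+1}=0$.
Thus $E_k\le C\gamma_k^{2\nu}$.
At an active index, $\|\rr(\z^k)\|^2\le4F(\z^k)$, so~\eqref{eb} proves (i).
If $\sigma=\theta=0$, every index is active, and summing~\eqref{length} proves (ii).

For $\sigma=\theta=0$, inequality~\eqref{descent} and the Cauchy--Schwarz inequality also give
\begin{align}
\label{speed}
\|\z^k-\z^0\|^2\le kF(\z^0)/c_1.
\end{align}
Take $\z^0=\z(\eps)$ with $\eps=t\gamma_k$ and a small constant $t>0$.
For $i\le k$, we obtain $e(\z^i)\ge c\eps-C\sqrt k\,\eps^\nu=(c-Ct^{\nu-1})\eps$.
This proves (iii).
\end{proof}

Thus the extrapolation in BPDCAe does not improve the local worst-case order.
The initial point in (iii) depends on $k$, however.
The next theorem shows that BPDCA is this slow along whole trajectories.
We use the control function that Kurdyka, Mostowski, and Parusi\'nski introduced for gradient flows, together with their finiteness theorem for asymptotic critical values~\cite[Section 5]{kmp00}.
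It states that, for a semialgebraic $\mathcal C^1$ function $\Lambda$ on a punctured neighborhood of $\bm0$, only finitely many real numbers are limits of $\Lambda(\bm u)$ along sequences with $\bm u\to\bm0$ and $\|\bm u\|\|\nabla\Lambda(\bm u)\|\to0$.

\begin{theorem}
\label{thm:open}
Consider the box model with $\y=\y^\circ$, $G=0$, $K=\real^{d_1+d_2}$, and $\kappa>1$.
Every neighborhood of $\zo$ contains a nonempty open set of initial points from which BPDCA satisfies
\begin{align*}
e(\z^k)\asymp k^{-\frac1{2\kappa-2}},\qquad F(\z^k)\asymp k^{-\frac\kappa{\kappa-1}}
\end{align*}
for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Let $\bm u=\pi(\z)-\zo\in W$ and $\psi(\bm u)=F(\zo+\bm u)$, so that $F(\z)=\psi(\bm u)$.
One step of BPDCA is $\nabla H(\z^+)=\nabla H(\z)-\lambda\nabla F(\z)$.
Let $\bm\Pi$ be the derivative of $\pi$ at $\zo$, regarded as a surjection onto $W$.
The operator $\bm P=\lambda\bm\Pi\nabla^2H(\zo)^{-1}\bm\Pi^{\mathsf T}$ is positive definite on $W$.
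For the rest of the proof, $W$ carries the inner product defined by $\bm P^{-1}$, with norm $|\cdot|$.
If $\bm\zeta$ is the gradient of $\psi$ at $\bm u$ for this inner product, the chain rule gives
\begin{align}
\label{step}
\bm u^+=\bm u-\bm\zeta+o(|\bm\zeta|)\qquad\text{as }\z\to\zo.
\end{align}
The Hessian $\bm Q$ of $\psi$ at $\bm0$ has the same nonzero eigenvalues as $\lambda\nabla^2H(\zo)^{-1}\nabla^2F(\zo)$.
Since $0\preceq\nabla^2F(\zo)\preceq L\nabla^2H(\zo)$, we have $0\preceq\bm Q\preceq\bm I$.

Define $\Lambda(\bm u)=\psi(\bm u)/|\bm u|^{2\kappa}$.
By Theorem~\ref{thm:order}, it is bounded away from zero near $\bm0$ and bounded along the normalization of the curve~\eqref{curve}.
Choose a number $a$ above the latter bound that is not an asymptotic critical value of $\Lambda$, and let $T=\{\bm u\ne\bm0\mid\Lambda(\bm u)\le a\}$.
We claim that $\bm u\in T$ implies $\bm u^+\in T$ for all $\z$ near $\zo$.

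Write $\hat{\bm u}=\bm u/|\bm u|$ and $\bm\zeta=\zeta_0\hat{\bm u}+\bm\zeta_\perp$ with $\bm\zeta_\perp\perp\hat{\bm u}$, and put $\tau=2\kappa\psi(\bm u)/|\bm u|$.
We first show that
\begin{align}
\label{euler}
\zeta_0=\tau+o(|\bm\zeta|)\qquad\text{as }\bm u\to\bm0\text{ in }T.
\end{align}
By curve selection, it suffices to check this along an analytic arc $\bm u(\eps)$ in $T$.
If the arc vanishes to order $l$, then $\psi(\bm u(\eps))$ vanishes to order exactly $2\kappa l$.
Hence
\begin{align*}
2\kappa l\,\psi\cdot(1+o(1))=\eps\frac{d\psi}{d\eps}=\langle\bm\zeta,\eps\bm u'(\eps)\rangle=l|\bm u|\left(\zeta_0+o(|\bm\zeta|)\right),
\end{align*}
which gives~\eqref{euler}.

Suppose that the claim fails along a sequence $\z\to\zo$.
On $T$, we have $|\bm\zeta|\le C\sqrt{\psi(\bm u)}=o(|\bm u|)$, so
\begin{align}
\label{small}
\bm u^+=\bm u+o(|\bm u|).
\end{align}
Since $\psi(\bm u^+)\le\psi(\bm u)$ and $\Lambda(\bm u^+)>a$, this forces $\Lambda(\bm u)\to a$.
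Now $|\bm u|\nabla\Lambda(\bm u)=2\kappa\Lambda(\bm u)(\bm\zeta-\tau\hat{\bm u})/\tau$.
By the choice of $a$, we eventually have $|\bm\zeta-\tau\hat{\bm u}|\ge c\tau$.
Thus $|\bm\zeta|\le C|\bm\zeta-\tau\hat{\bm u}|$, and~\eqref{euler} gives $|\bm\zeta_\perp|\ge c|\bm\zeta|$.
Next, $\psi(\bm u)=o(|\bm u|^2)$ and $\bm Q\succeq0$ imply $\bm Q\hat{\bm u}\to\bm0$.
Taylor's formula and~\eqref{step} yield
\begin{align*}
\psi(\bm u^+)&=\psi(\bm u)-|\bm\zeta|^2+\tfrac12\langle\bm\zeta,\bm Q\bm\zeta\rangle+o(|\bm\zeta|^2)\\
&\le\psi(\bm u)-\zeta_0^2-\tfrac12|\bm\zeta_\perp|^2+o(|\bm\zeta|^2).
\end{align*}
On the other hand, the convexity of $|\cdot|^{2\kappa}$,~\eqref{step}, and~\eqref{euler} yield
\begin{align*}
\Lambda(\bm u)|\bm u^+|^{2\kappa}\ge\psi(\bm u)+\tau\langle\hat{\bm u},\bm u^+-\bm u\rangle=\psi(\bm u)-\zeta_0^2+o(|\bm\zeta|^2).
\end{align*}
Hence $\Lambda(\bm u^+)\le\Lambda(\bm u)\le a$ eventually.
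This contradiction proves the claim.

The points $\z$ with $\bm u\neq\bm0$ and $\Lambda(\bm u)<a$ form an open set that accumulates at $\zo$.
Start in this set, close enough to $\zo$.
By Theorem~\ref{thm:rate}~(ii), the iterates stay where the claim applies, and $e_k:=e(\z^k)$ tends to zero.
Therefore $e_k>0$ and $F(\z^k)\asymp e_k^{2\kappa}$ for all $k$, and~\eqref{small} gives $e_{k+1}\ge e_k/2$.
For large $k$, let $i<k$ be the last index with $e_i\ge2e_k$, so that $e_i\le4e_k$.
Applying~\eqref{speed} to BPDCA started at $\z^i$, we obtain
\begin{align*}
e_k\le e_i-e_k\le C\|\z^k-\z^i\|\le C\sqrt{kF(\z^i)}\le C\sqrt k\,e_k^\kappa.
\end{align*}
Thus $e_k\ge ck^{-1/(2\kappa-2)}$.
The matching upper bound follows from Theorem~\ref{thm:rate}~(ii).
\end{proof}

For example, if $\kappa=10$, the error along these trajectories is of order $k^{-1/18}$.

\subsection{Stability Analysis}
Inequality~\eqref{grad} also locates the stationary points of the noisy regularized problem.

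\begin{corollary}
\label{cor:stability}
Let $K$ have order at most $\nu$.
There is a neighborhood of $\zo$ such that, for every $\y$, every $\theta$-Lipschitz $G$, and every $\z\in K$ in this neighborhood,
\begin{align*}
e(\z)\le C\left(\sigma^{1/\nu}+\left(\theta+\dist(\bm0,\partial\Psi(\z))\right)^{1/(2\nu-1)}\right).
\end{align*}
If the order is exactly $\nu$, neither exponent can be increased, even for stationary points.
\end{corollary}
\begin{proof}
We have $\partial\Psi\subset\nabla F+\partial G+N_K$, and the elements of $\partial G$ have norm at most $\theta$.
By Theorem~\ref{thm:kl}, either $\|\rr\|<4\sigma$ or $c_0\|\rr\|^{2-1/\nu}\le\theta+\dist(\bm0,\partial\Psi(\z))$.
Now apply~\eqref{eb}.

For $G=0$ and $\y=\Phi(\z(\eps))$, the point $\z(\eps)$ is a global minimizer with error of order $\sigma^{1/\nu}$.
For $\y=\y^\circ$, the point $\hat\z$ in~\eqref{flat} has error of order $\eps$, and it is stationary for a linear $G$ with $\theta\le C\eps^{2\nu-1}$.
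\end{proof}

\begin{remark}
In the unconstrained box model, no estimator has a local worst-case error of smaller order than $\sigma^{1/\kappa}$, because $\zo$ and $\z(\eps)$ explain the same data at noise level $\sigma\asymp\eps^\kappa$.
Every choice $\theta=O(\sigma^{2-1/\kappa})$ keeps this order at the nearby stationary points.
No choice of larger order does so for all Lipschitz regularizers, although a particular regularizer may do better.
\end{remark}

\section{Exponents in Other Situations}
\subsection{Nonnegativity and $\ell_1$ Regularization}
The experiments in~\cite{takahashi22} impose $\h\ge\bm0$ and $\x\ge\bm0$.
We show that this constraint removes the slowdown caused by loose boxes.
We call a nonnegative array \emph{solid} if it is positive on the smallest box containing its support.

\begin{theorem}
\label{thm:nonneg}
In the box model, let $\zo\ge\bm0$.
The nonnegative orthant has order at most $\kappa_+$.
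Its order is exactly $\kappa_+$ if $\kappa_+=1$ or if $\h^\circ$ and $\x^\circ$ are solid.
\end{theorem}
\begin{proof}
Let $\z\ge\bm0$ be a point of $\zo+W$ near $\zo$, and fix $\bm j$ with $h_{\bm j}^\circ\ne0$.
Let $\bm u$ be a pixel outside the smallest box containing the support of $\x^\circ$.
By symmetry, we may assume that its $i$th coordinate exceeds that of every pixel in this support.
Choose a pixel $\bm v$ in the support of $h_{\bm j}^\circ$ with the largest $i$th coordinate.
At $\bm u+\bm v$, the coefficient of $h_{\bm j}^\circ x^\circ$ is zero, while that of $h_{\bm j}x$ is at least $h_{\bm j}[\bm v]\,x[\bm u]$.
Hence $0\le x[\bm u]\le C\|\rr\|$.

Setting all such pixels to zero changes $\z$ and $\rr$ by $O(\|\rr\|)$.
We can now apply Theorem~\ref{thm:order} with the tight box for $\x$.
For this box, the form $x^\circ$ has lost exactly its factors $s_i$ and $t_i$, so the shared multiplicity is $\kappa_+$.
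This proves the upper bound.

If $\kappa_+=1$, the curve $((1+\eps)\h^\circ,\x^\circ)$ is nonnegative.
Otherwise, use~\eqref{curve} with a factor $p$ attaining $\kappa_+$.
The forms in~\eqref{curve} keep the factors $s_i$ and $t_i$ of the original forms, so the margins stay empty.
If $\h^\circ$ and $\x^\circ$ are solid, the curve is therefore nonnegative for small $\eps$.
\end{proof}

In particular, suppose that $\zo\ge\bm0$ and that only margins are shared.
Then the noiseless unregularized problem on the orthant has the optimal exponent $1/2$ at $\zo$, and BPDCA(e) converges locally at a linear rate, however loose the boxes are.

The formula also holds for the $\ell_1$-regularized objective when the data contain a constant background matched to the regularization parameters.

\begin{corollary}
\label{cor:l1}
In the box model, let $K$ be the nonnegative orthant, let $\h^\circ$ and $\x^\circ$ be solid, and let $I=\langle\bm1,\y^\circ\rangle>0$.
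Let $\y=\y^\circ+b_0\bm1$ with $0<b_0<I/(2m)$, and let $G(\z)=\theta_1\|\h\|_1+\theta_2\|\x\|_1$ with $\theta_1\|\h^\circ\|_1=\theta_2\|\x^\circ\|_1=b_0I$.
Then $\zo$ is a strict local minimizer of $\Psi$ with the optimal KL exponent $1-1/(2\kappa_+)$.
\end{corollary}
\begin{proof}
For $\z\in K$, put $\delta_1=\|\h\|_1/\|\h^\circ\|_1-1$, $\delta_2=\|\x\|_1/\|\x^\circ\|_1-1$, and $\ell=\langle\bm1,\rr\rangle/I$.
Then $\ell=\delta_1+\delta_2+\delta_1\delta_2$, and expanding the square gives
\begin{align*}
\Psi(\z)-\Psi(\zo)=\tfrac12\|\rr\|^2-b_0I\delta_1\delta_2=\tfrac12\|\rr\|^2+b_0I\,\frac{\delta_1(\delta_1-\ell)}{1+\delta_1}.
\end{align*}
For $|\delta_1|\le1/2$, the last fraction is at least $\delta_1^2/3-\ell^2$.
Since $\ell^2\le m\|\rr\|^2/I^2$, we obtain $\Psi(\z)-\Psi(\zo)\asymp\|\rr\|^2+\delta_1^2$, where the constants now depend on $b_0$.
Moreover, $\|\z-\zo\|\le C(e(\z)+|\delta_1|)$.
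Theorem~\ref{thm:nonneg} thus gives $\Psi(\z)-\Psi(\zo)\ge c\|\z-\zo\|^{2\kappa_+}$.

On $K$, the function $\Psi$ is a polynomial.
Differentiating it along arcs as in Lemma~\ref{lem:direction} shows that $2\|\z-\zo\|\dist(\bm0,\partial\Psi(\z))\ge\Psi(\z)-\Psi(\zo)$ near $\zo$.
This proves the KL inequality.
For optimality, rescale the curve of Theorem~\ref{thm:nonneg} so that $\delta_1=0$.
The construction of~\eqref{flat} then applies to $\Psi-\Psi(\zo)$, with the minimum taken over a small closed ball around $\zo$.
\end{proof}

\subsection{Periodic Boundaries}
We finally allow the convolution to wrap around.
Let $\tilde{\bm B}$ be arbitrary, and let $M$ divide the periods of the grid.
Let $\tilde{\bm A}$ upsample an arbitrary array $\x$ on the coarse periodic grid by $M$ and convolve it circularly with $\varphi$.
We call this the \emph{periodic model}.

Let $\xi_\omega$ be the discrete Fourier coefficients of $\x$, where we keep one frequency from each pair $\pm\omega$.
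They are free coordinates, which range over $\mathbb K_\omega=\real$ if $\omega=-\omega$ and over $\mathbb K_\omega=\comp$ otherwise.
We group the fine frequencies that alias to $\omega$.
By Parseval's identity, the residual then splits into orthogonal blocks
\begin{align*}
\rr_\omega=\xi_\omega\bm b_\omega(\h)-\xi_\omega^\circ\bm b_\omega(\h^\circ),
\end{align*}
where each vector $\bm b_\omega(\h)$ is linear in $\h$.
Define
\begin{align*}
V&=\{\h\mid\bm b_\omega(\h)\in\mathbb K_\omega\bm b_\omega(\h^\circ)\text{ whenever }\xi_\omega^\circ\neq0\},\\
Z&=\{\omega\mid\xi_\omega^\circ=0\text{ and }\bm b_\omega(\h^\circ)=\bm0\}.
\end{align*}

\begin{theorem}
\label{thm:periodic}
In the periodic model with $\y=\y^\circ$, the optimal KL exponent of $F$ at $\zo$ is $1/2$ if $\bm b_\omega$ vanishes on $V$ for every $\omega\in Z$.
Otherwise it is $3/4$.
\end{theorem}
\begin{proof}
We work in the coordinates $(\h,\bm\xi)$, and $o(\cdot)$ refers to $\z\to\zo$.
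Let $R=\|\rr\|$, and let $\rr'$ be $\rr$ with the blocks in $Z$ set to zero.
Since $\|\nabla F\|\le CR$, no exponent below $1/2$ is possible.

Let $\bar\h$ be the projection of $\h$ onto the subspace $V$.
Dividing $\rr_\omega$ by $\xi_\omega$ for $\xi_\omega^\circ\neq0$ shows that $\|\h-\bar\h\|\le CR$.
If $\bm b_\omega(\h^\circ)\ne\bm0$, the equation $\bar\xi_\omega\bm b_\omega(\bar\h)=\xi_\omega^\circ\bm b_\omega(\h^\circ)$ has a unique solution $\bar\xi_\omega\in\mathbb K_\omega$.
It is smooth in $\bar\h\in V$ and lies within $CR$ of $\xi_\omega$.
For the other $\omega$, put $\bar\xi_\omega=\xi_\omega$.
Here the bar marks the new point, not conjugation.
The point $\bar\z=(\bar\h,\bar{\bm\xi})$ satisfies $\|\z-\bar\z\|\le CR$ and $\rr'(\bar\z)=\bm0$.
For $\omega\in Z$, we have
\begin{align}
\label{Zblock}
\rr_\omega(\z)-\rr_\omega(\bar\z)=\xi_\omega\bm b_\omega(\h-\bar\h)=o(R).
\end{align}
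Hence $\bm J(\z)(\z-\bar\z)=\rr'+o(R)$, and taking the inner product with $\rr$ gives
\begin{align}
\label{regular}
\|\rr'\|^2\le CR\|\nabla F\|+o(R^2).
\end{align}
In the first case of the theorem, $\rr(\bar\z)=\bm0$.
Then~\eqref{Zblock} gives $\rr'=\rr+o(R)$, and~\eqref{regular} gives the exponent $1/2$.

Next, suppose that $\|\nabla F\|=o(R^{3/2})$ along a sequence $\z\to\zo$ with $R>0$.
By~\eqref{regular}, $\rr'=o(R)$.
Along a subsequence, $Z_0=\{\omega\in Z\mid\|\bm b_\omega(\h)\|\le\sqrt R\}$ is constant.
For $\omega\in Z\setminus Z_0$, the gradient of $F$ in $\xi_\omega$ has norm $\|\rr_\omega\|\|\bm b_\omega(\h)\|$, so $\rr_\omega=o(R)$ and $\xi_\omega=o(\sqrt R)$.
Let $\bm u\in V$ be the least-norm solution of $\bm b_\omega(\bm u)=\bm b_\omega(\bar\h)$ for all $\omega\in Z_0$.
Then $\|\bm u\|\le C\sqrt R$.
Let $\bm v$ be the derivative of $\bar\z$ with respect to $\bar\h$ in the direction $\bm u$, so that $\|\bm v\|\le C\sqrt R$.

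Outside $Z$, the blocks of $\bm J(\bar\z)\bm v$ vanish, so those of $\bm J(\z)\bm v$ are $O(R^{3/2})$.
In $Z$, the blocks of $\bm J(\z)\bm v$ are $\xi_\omega\bm b_\omega(\bm u)$.
They are $o(R)$ outside $Z_0$, and they are $\rr_\omega+o(R)$ in $Z_0$ by~\eqref{Zblock}.
Thus $\bm J(\z)\bm v=\rr+o(R)$, which implies $\|\nabla F\|\ge cR^{3/2}$.
This contradiction shows that $3/4$ is always a KL exponent.

Finally, suppose that $\bm b_\omega(\bm u)\ne\bm0$ for some $\omega\in Z$ and $\bm u\in V$.
Take $\h=\h^\circ+\eps\bm u$ and $\xi_\omega=\eps$, and choose the other coefficients near their true values so that their blocks vanish.
Then $F\asymp\eps^4$ and $\|\nabla F\|=O(\eps^3)$, so $3/4$ is optimal.
\end{proof}

For periodic convolution with general subspaces, the order has no polynomial bound.
The following example adapts the familiar repeated-squaring construction; see~\cite{kollar99}.

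\begin{proposition}
For every $d\ge1$, there are real operators $\tilde{\bm B}$ and $\tilde{\bm A}$ with $d_1=d_2=d+1$ and $m=4d+1$, and an exact solution at which the optimal KL exponent of $F$ is $1-2^{-d-1}$.
\end{proposition}
\begin{proof}
Let $\h=(h_0,\dots,h_d)$, $\x=(x_0,\dots,x_d)$, $h_{d+1}=0$, and $\h^\circ=\x^\circ=(1,0,\dots,0)$.
Consider the products
\begin{align*}
h_0x_0,\qquad(h_0+h_i)(x_0+x_i),\qquad(h_0+2h_i+h_{i+1})(x_0+2x_i)\qquad(1\le i\le d),
\end{align*}
which all equal $1$ at $\zo$.
Assign the first to the frequency $0$, and assign each of the others to a pair of opposite frequencies.
Use their factors as the Fourier coefficients of $\tilde{\bm B}\h$ and $\tilde{\bm A}\x$.
These spectra are real and even, so both operators are real.

On $\zo+W$, where $x_0=1$, the three types of residuals give
\begin{align*}
h_0=1+O(\|\rr\|),\quad x_i=-\frac{h_i}{1+h_i}+O(\|\rr\|),\quad h_{i+1}=\frac{2h_i^2}{1-h_i}+O(\|\rr\|).
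\end{align*}
Backward induction from $h_{d+1}=0$ proves~\eqref{eb} with $\nu=2^d$.
Setting $h_1=\eps$ and making all products but the last equal to $1$ gives a curve with $e\asymp\eps$ and $\|\rr\|\asymp\eps^{2^d}$.
Theorem~\ref{thm:kl} completes the proof.
\end{proof}

\section{Conclusion}
For noiseless blind deconvolution with box supports and no wrap-around, we found the optimal KL exponent of the squared error at every exact solution with nonzero data.
One integer, the shared multiplicity $\kappa$, determines this exponent, the local worst-case order of convergence of BPDCA(e), and the local sensitivity to noise and to Lipschitz regularization.
Overestimating both supports on a common side is enough to destroy linear convergence.
For a nonnegative ground truth with no other shared factor, nonnegativity constraints restore it.

Several problems remain.
We have no general formula at stationary points with a nonzero residual, and we have not treated supports other than boxes exactly.
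Our constants and neighborhoods depend on the ground truth and are not explicit.
For BPDCAe, we proved the slow rate in the worst case over initial points, but not along a fixed trajectory.

\end{document}
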